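\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pf}{\operatorname{Pf}}

\title{\bf An interpolation proof of the Pfaffian solution to the Kardar-Parisi-Zhang equation on the half-line for $A>-1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf We study the Kardar-Parisi-Zhang (KPZ) equation on the half-line, with droplet initial condition and boundary condition $\partial_xh|_{x=0}=A$. Krajenbrink and Le Doussal found by the replica method that, for $A>-1/2$ and $t>0$, the Laplace transform of $e^{h(0,t)}$ is a Fredholm Pfaffian. Imamura, Mucciconi and Sasamoto proved this through a correspondence between $q$-Whittaker and free boundary Schur measures. We give a short proof, for all $A>-1/2$ and $t>0$, which uses no measure on partitions, no bijection and no moment formula. A contour shift shows that a $q$-analogue of the Pfaffian is a rational function of its parameters. Lagrange interpolation then identifies it with an average in the half-space six-vertex model. The one probabilistic theorem that we quote is the convergence of the open exclusion process to the KPZ equation. The GSE Tracy-Widom limit, and the transition kernel on the side $A>-1/2$, follow at large time.}

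\tableofcontents

\section{Introduction}

The KPZ equation \cite{KPZ} for a height field $h(x,t)$ driven by a space-time white noise $\xi$ is
\begin{equation}
\partial_th=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi .
\end{equation}
Its solution is defined as $h=\log Z$, where $Z$ solves the stochastic heat equation. On the full line, the one-point law for the droplet initial condition is given by a Fredholm determinant \cite{ACQ,CLR,Dot,SS}. On the half-line $x\geqslant0$ the corresponding problem is
\begin{equation}\label{SHE}
\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z,\qquad(\partial_x-A)Z|_{x=0}=0,\qquad Z(x,0)=\delta(x).
\end{equation}
We take the mild It\^o solution, with the whole unit mass of $\delta$ placed on the half-line. Then $Z$ is the partition function of a directed polymer near a wall, which Kardar predicted to bind the polymer when $A<-1/2$ \cite{Kardar}.

Formulas for the law of $Z$ at the wall were first found for $A=+\infty$ \cite{GLD} and $A=0$ \cite{BBC16}, by summing divergent moment series. The case $A=-1/2$ was solved rigorously by Barraquand, Borodin, Corwin and Wheeler \cite{BBCW}, together with \cite{Parekh}. Krajenbrink and Le Doussal \cite{KLD} then obtained a Fredholm Pfaffian for every $A>-1/2$. Their derivation is not a proof, as the moments of $Z$ grow too fast for the series to converge.

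The formula was proved by Imamura, Mucciconi and Sasamoto \cite{IMS22}, who also continued it to $A\leqslant-1/2$. They start from an identity between the half-space $q$-Whittaker measure and the free boundary Schur measure, obtained from their skew RSK dynamics \cite{IMS23}. They combine it with the Pfaffian structure of the latter measure \cite{BBNV} and with a symmetry of half-space Macdonald processes \cite{BBC20}. They then pass to the log-gamma polymer, and from there to \eqref{SHE} by \cite{Wu}. He and Wheeler \cite{HW} have since given a much shorter proof of the initial identity (see also \cite{IMSS}), which replaces the first of these steps. A variant of the same identity led He \cite{He} to Fredholm Pfaffians for the half-space six-vertex model and for the half-line asymmetric simple exclusion process (ASEP).

Our aim is to prove the formula of \cite{KLD} without any of these identities. As in \cite{BBCW}, we reach \eqref{SHE} from the six-vertex model through ASEP. For $0<q<1$ and $a>0$, consider ASEP on $\{1,2,\dots\}$, started empty. Particles jump to the right at rate $1$ and to the left at rate $q$, subject to exclusion. At site $1$ they are created at rate $1/(1+a)$ and removed at rate $qa/(1+a)$. Let $\mathcal N_T$ be the number of particles at time $T$. We use the following extension of a result of Corwin and Shen \cite{CS}.

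\begin{theorem}[Parekh. Theorems 1.2 and 6.8 of \cite{Parekh}, arXiv numbering]\label{th:Parekh}
Fix $A\in\R$ and $t>0$. For small $\delta>0$ set
\begin{equation}\label{scaling}
q=e^{-\delta},\qquad\mu=1-\frac{A\delta^2}4,\qquad a=\sqrt q\,\frac{\mu-\sqrt q}{1-\mu\sqrt q},\qquad T=\frac{16\,t}{\sqrt q\,\delta^4}.
\end{equation}
Then $\frac2\delta\,q^{\mathcal N_T}e^{(1-\sqrt q)^2T}$ converges in law to $Z(0,t)$ as $\delta\to0$.
\end{theorem}

\begin{remark}
In the notation of \cite{Parekh}, $\epsilon=\delta^2/4$ and the macroscopic time is $2t$. We have divided all rates by the rate of right jumps. The random variable above is $\epsilon^{-1/2}$ times the G\"artner transform of \cite[Definition 2.6]{Parekh} at the origin, and that definition fixes the sign of the drift. The theorem involves no exact formula for the law of $Z$. It plays here the role that \cite{Wu} plays in \cite{IMS22}.
\end{remark}

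Our strategy is the interpolation method of Korepin and Izergin \cite{Korepin,Izergin}. On a triangle, it has been used to evaluate six-vertex partition functions as finite Pfaffians \cite{Kuperberg,BFK,GGMW}, and the properties of the model that we need are those used in these works. What we add is that the method applies directly to a \emph{Fredholm} Pfaffian. We write a $q$-analogue of the series of \cite{KLD}, modelled on the kernels of \cite{BBNV,IMS22,He}. It satisfies the six-vertex recursions by inspection. The real point is that it is a rational function with the correct denominator, and this takes one contour shift (Lemma \ref{lem:rational}). The same computation gives a three-term recurrence for the observable that is being averaged. Apart from Theorem \ref{th:Parekh}, the proof quotes only classical facts, such as Schur's Pfaffian, Hadamard's inequality and the limit $\Gamma_q\to\Gamma$.

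\section{Presentation of the main results}

We write $H(t)=h(0,t)+\frac t{12}$.

\subsection{Finite time}

Let $C=c+i\R$, oriented upwards, with $0<c<A+\frac12$. Define
\begin{equation}\label{phi}
\phi(\zeta)=\Gamma(2\zeta)\frac{\Gamma(A+\frac12-\zeta)}{\Gamma(A+\frac12+\zeta)}e^{t\zeta^3/3},\qquad
\phi_1(\zeta)=\phi(\zeta)\cos\pi\zeta,\qquad\phi_2(\zeta)=\phi(\zeta)\frac{\sin\pi\zeta}\pi,
\end{equation}
and the $2\times2$ matrix kernel
\begin{equation}\label{K}
K_{ij}(r,r')=\iint_{C^2}\frac{\rmd\zeta}{2i\pi}\frac{\rmd\omega}{2i\pi}\,\frac{\zeta-\omega}{\zeta+\omega}\,\phi_i(\zeta)\phi_j(\omega)\,e^{-r\zeta-r'\omega},\qquad i,j\in\{1,2\}.
\end{equation}
The integrand has Gaussian decay along $C$, and $K$ does not depend on $c$. The following is the main result of \cite{KLD}.

\begin{theorem}\label{th:main}
For all $A>-\frac12$, $t>0$ and $\varsigma>0$,
\begin{equation}\label{main}
\E\left[\exp(-\varsigma e^{H(t)})\right]=1+\sum_{\ell=1}^\infty\frac{(-1)^\ell}{\ell!}\int_{\R^\ell}\Pf\left[K(r_i,r_j)\right]_{i,j=1}^\ell\prod_{j=1}^\ell\frac{\varsigma\,\rmd r_j}{\varsigma+e^{-r_j}},
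\end{equation}
and the series converges absolutely.
\end{theorem}

\begin{remark}
By \cite[Theorem 1.1]{Parekh2}, $Z(0,t)$ has the law of $\lim_{x\to0}Z_{\rm Br}(x,t)/x$. Here $Z_{\rm Br}$ solves the Dirichlet problem with initial condition $e^{\mathcal B(x)-(A+1/2)x}$, where $\mathcal B$ is a Brownian motion. Hence \eqref{main} covers that problem too, as in \cite{KLD}. We do not use this fact.
\end{remark}

\subsection{Large time limit}

For $0<\epsilon\leqslant\infty$, let $K^\epsilon$ be the kernel \eqref{K} with $0<c<\epsilon$ and with $\phi_1,\phi_2$ replaced by
\begin{equation}\label{phieps}
\phi_1^\epsilon(\zeta)=\frac1{2\zeta}\,\frac{\epsilon+\zeta}{\epsilon-\zeta}\,e^{\zeta^3/3},\qquad\phi_2^\epsilon(\zeta)=\zeta\,\phi_1^\epsilon(\zeta).
\end{equation}
For $\epsilon=\infty$ the ratio containing $\epsilon$ is $1$.

\begin{corollary}\label{cor:large}
Let either $A+\frac12=\epsilon t^{-1/3}$ with $0<\epsilon<\infty$ fixed, or $A>-\frac12$ be fixed and $\epsilon=\infty$. Then, for all $s\in\R$,
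\begin{equation}
\lim_{t\to\infty}\mathbb P\left(H(t)\leqslant st^{1/3}\right)=\Pf(J-K^\epsilon)_{\mathbb L^2(s,\infty)}.
\end{equation}
\end{corollary}

The right side means the series \eqref{main} with kernel $K^\epsilon$ and with $\mathbf 1_{r>s}$ in place of $\varsigma/(\varsigma+e^{-r})$. For $\epsilon=\infty$ it is the GSE Tracy-Widom distribution $F_4(s)$, in the form of \cite[Lemma 2.7]{BBCS}. These limits were also found in \cite{KLD} and first proved in \cite{IMS22}.

\section{Interpolation calculation for the half-space six-vertex model}\label{sec:discrete}

In this section $q,a\in(0,1)$ and $b\in(-1,0)$ are fixed, and $\lambda=-ab$.

\subsection{The model and its recursions}

Configurations are sequences $\eta\in\{0,1\}^{\{1,2,\dots\}}$ with a finite number $|\eta|$ of particles. Matrices act on row vectors, so a product is applied from left to right. For $i\geqslant1$, let $L_i$ be the Markov generator acting on the sites $(i,i+1)$ by $10\to01$ at rate $1$ and $01\to10$ at rate $q$. Let $L_0$ act on site $1$ by $0\to1$ at rate $1$ and $1\to0$ at rate $\lambda$. The bulk and boundary vertices are
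\begin{equation}
\begin{aligned}
R_i(u)&=1+p(u)L_i,&p(u)&=\frac{1-u}{1-qu},\\
B(x)&=1+\beta(x)L_0,\qquad&\beta(x)&=\frac{1-x^2}{(1-ax)(1-bx)}.
\end{aligned}
\end{equation}
Given parameters $x_1,\dots,x_N$, the $j$-th row of the triangle is
\begin{equation}
W_j=R_{j-1}(x_1x_j)\,R_{j-2}(x_2x_j)\cdots R_1(x_{j-1}x_j)\,B(x_j).
\end{equation}
It acts on the sites $1,\dots,j$. For a function $f$ on $\Z$ and $n\in\Z$, put
\begin{equation}\label{F}
F_n(x_1,\dots,x_N)=\sum_\eta\langle\emptyset|W_1\cdots W_N|\eta\rangle\,f(n+|\eta|),
\end{equation}
so that $F_n=f(n)$ when $N=0$. The next lemma is standard; compare \cite[Section 4]{GGMW}.

\begin{lemma}\label{lem:six}
For every $f$, the rational functions $F_n$ have the following properties.
\begin{enumerate}
\item[(i)] $F_n$ is symmetric in $x_1,\dots,x_N$.
\item[(ii)] $(1-ax_N)(1-bx_N)\prod_{j<N}(1-qx_jx_N)\,F_n$ is a polynomial in $x_N$ of degree at most $N+1$.
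\item[(iii)] For any list $\mathbf x$ of further parameters,
\[
F_n(\pm1,\mathbf x)=F_n(\mathbf x),\qquad F_n(0,\mathbf x)=F_{n+1}(\mathbf x),\qquad F_n(y,1/y,\mathbf x)=F_n(\mathbf x).
\]
\item[(iv)] For $N=2$, $F_n(y,x)$ is the sum of a polynomial in $\beta(x),\beta(y)$ and of
\[
p(xy)\beta(x)\beta(y)\,\big[f(n+2)-(1-\lambda)f(n+1)-\lambda f(n)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) is the usual consequence of the Yang-Baxter and reflection equations, recalled in Appendix \ref{app}. Property (ii) holds because $x_N$ appears only in $W_N$.

For (iii), suppose first that $x_1=\pm1$. Then $W_1=1$, and by induction the first factor of each later $W_j$ meets two empty sites. Deleting these factors leaves the model with parameters $\mathbf x$. If $x_1=0$, then $\beta(0)=p(0)=1$. So $W_1$ creates a particle, and the first factor of $W_j$ moves it to site $j$, out of reach of the other factors. If $x_1x_2=1$, then $W_1W_2=B(x_1)B(1/x_1)=1$, because $L_0^2=-(1+\lambda)L_0$ and $1/\beta(x)+1/\beta(1/x)=1+\lambda$. The first two factors of each later $W_j$ then meet empty sites.

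For (iv), the coefficient of $p(xy)$ in $\langle\emptyset|B(y)R_1(xy)B(x)$ is $\beta(y)\big(\langle01|-\langle10|\big)B(x)$. Pairing it with $f(n+|\eta|)$ gives the stated expression.
\end{proof}

\subsection{A Pfaffian series}

For two antisymmetric functions $S$ and $k$ on a measure space, define
\begin{equation}\label{P}
\mathcal P[S,k]=1+\sum_{\ell=1}^\infty\frac1{2^\ell\ell!}\int\Pf\left[S(z_i,z_j)\right]_{i,j=1}^{2\ell}\prod_{j=1}^\ell k(z_{2j-1},z_{2j}),
\end{equation}
where all $2\ell$ variables are integrated. If $|S(z,w)|\leqslant m(z)m(w)$, Hadamard's inequality gives
\begin{equation}\label{Hadamard}
\left|\Pf[S(z_i,z_j)]\right|\leqslant(2\ell)^{\ell/2}\prod_{i=1}^{2\ell}m(z_i).
\end{equation}
So the series converges absolutely when $m(z)m(w)|k(z,w)|$ is integrable. Pointwise limits in $S$ and $k$ may be taken inside it when this product has a fixed integrable majorant.

Write $(z)_\infty=\prod_{j\geqslant0}(1-zq^j)$ and $\theta(z)=(z)_\infty(q/z)_\infty$, so that $\theta(qz)=\theta(1/z)=-\theta(z)/z$. We choose
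\begin{equation}
S(z,w)=\frac{w-z}{1-zw},\qquad g(z)=\frac{(az)_\infty(bz)_\infty}{(z^2)_\infty(a/z)_\infty(b/z)_\infty},
\end{equation}
\begin{equation}\label{kappa}
\kappa(z,w)=(q)_\infty^2\,g(z)g(w)\,\frac{w\,\theta(z/w)}{\theta(zw)}\,\frac{\theta(-\frac1{zw})\,\theta(\frac{ab}{zw})}{\theta(-1)\,\theta(ab)}.
\end{equation}
The function $\kappa$ is antisymmetric, and the definitions give at once
\begin{align}
\lim_{w\to1/z}(1-zw)\,\kappa(z,w)&=\frac1{z-1/z},\label{res}\\
\frac{\kappa(qz,w)}{\kappa(z,w)}=\frac\lambda{q^2z^2}\,\frac{g(qz)}{g(z)}&=\frac{\lambda(1-z^2)(1-qz^2)}{(1-az)(1-bz)(qz-a)(qz-b)}.\label{shift}
\end{align}
Fix a radius $\rho$ with $\max(a,|b|,\sqrt q)<\rho<1$. We integrate over the circle $|z|=\rho$ with the measure $\frac{\rmd z}{2i\pi z}$, and write $\oint_z$ for this integral. For $\Theta$ continuous on the circle, set
\begin{equation}\label{tau}
\tau(\Theta)=\mathcal P\big[S,\ \Theta(z)\Theta(w)\kappa(z,w)\big],\qquad f(n)=\tau(z^n)\quad(n\in\Z).
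\end{equation}
From now on $f$ is this function. Since $\kappa$ is holomorphic for $\max(a,|b|,\sqrt q)<|z|,|w|<1$, it does not depend on $\rho$. By \eqref{Hadamard}, $f(n)\to1$ as $n\to+\infty$.

\subsection{Rationality of the series}

\begin{lemma}\label{lem:rational}
Let $\Theta(z)=z^n\prod_{j=1}^MS(x_j,z)$ with $n\in\Z$ and $|x_j|<1/\rho$. For $|x|<1/\rho$, let $\psi(x)=\tau\big(\Theta(z)S(x,z)\big)$.
\begin{enumerate}
\item[(a)] $(1-ax)(1-bx)\prod_{j=1}^M(1-qx_jx)\,\psi(x)$ is a polynomial of degree at most $M+2$.
\item[(b)] Let $M=1$ and $x_1=y$, with $|y|=1$ and $y\neq\pm1$. Then the rational function
\[
\psi(x)-\lambda q^nf(n)\,p(xy)\beta(x)\beta(y)
\]
is regular at $x=1/(qy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an integral equation.} Schur's identity \cite{Knuth} states that $\Pf\big[\frac{X_i-X_j}{X_i+X_j}\big]=\prod_{i<j}\frac{X_i-X_j}{X_i+X_j}$ for an even number of variables. With $X=\frac{1-z}{1+z}$ it becomes
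\[
\Pf[S(z_i,z_j)]=\Delta(z_1,z_2,\dots):=\prod_{i<j}S(z_i,z_j).
\]
Apply it to $x,z_1,\dots,z_{2\ell},1$, use $S(z,1)=1$, and expand along the first row:
\[
\Delta(z_1,\dots,z_{2\ell})\prod_iS(x,z_i)=\Delta(z_1,\dots,z_{2\ell})+\sum_{j=1}^{2\ell}(-1)^{j-1}S(x,z_j)\,\Delta(z_1,\dots,\widehat{z_j},\dots,z_{2\ell}).
\]
Insert this in the series for $\psi$. By antisymmetry of $\kappa$, the $2\ell$ terms of the sum have the same integral. The term $j=1$ is $S(x,z_1)\Delta(z_3,\dots,z_{2\ell})\prod_{i\geqslant3}S(z_2,z_i)$. Summing over $\ell$ therefore gives
\begin{equation}\label{inteq}
\psi(x)=\tau(\Theta)+\oint_zS(x,z)\chi(z),\qquad\chi(z)=\oint_w\Theta(z)\Theta(w)\kappa(z,w)\psi(w).
\end{equation}
The second formula defines $\chi$ for $q/\rho<|z|<1/\rho$, and $\chi/(\Theta g)$ is holomorphic there. Moving the $w$ circle slightly, we see that $\chi/(\Theta g)$ extends holomorphically to a neighbourhood of the closed annulus.

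\emph{Step 2: crossing $|z|=\rho$.} For $|z|>\rho$, equation \eqref{inteq} reads
\[
\psi(1/z)=\tau(\Theta)+\oint_{w}\frac{1-zw}{w-z}\,\chi(w).
\]
For $|z|<\rho$, the right side defines a holomorphic function $\Lambda(z)$. By the residue at $w=z$, its continuation across the circle is
\begin{equation}\label{Lambda}
\Lambda(z)=\psi(1/z)+(1/z-z)\,\chi(z).
\end{equation}
In $\rho\leqslant|z|\leqslant1/\rho$ the only poles of $g$ are simple poles at $\pm1$, which the factor $1/z-z$ removes. Hence $\Lambda(z)\prod_j(1-x_jz)$ is holomorphic on a neighbourhood of the disc $|z|\leqslant1/\rho$.

\emph{Step 3: the shift $z\to qz$.} Take $|z|$ slightly larger than $1/\rho$. Then $\chi(qz)$ is given by the integral in \eqref{inteq}, and \eqref{shift} turns $\kappa(qz,w)$ into $\kappa(z,w)$. The resulting integral differs from the continuation of $\chi(z)$ by the residue at $w=1/z$, which now lies inside the circle. By \eqref{res} and $\Theta(z)\Theta(1/z)=1$,
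\[
\oint_w\Theta(z)\Theta(w)\kappa(z,w)\psi(w)=\chi(z)+\frac{\psi(1/z)}{1/z-z}=\frac{\Lambda(z)}{1/z-z}.
\]
The same combination $\Lambda$ has appeared a second time. We obtain
\begin{equation}\label{key}
\chi(qz)=\frac{\lambda z\,(1-qz^2)}{(1-az)(1-bz)(qz-a)(qz-b)}\;q^n\prod_{j=1}^M\frac{(qz-x_j)(1-x_jz)}{(1-qx_jz)(z-x_j)}\;\Lambda(z).
\end{equation}

\emph{Step 4: the poles.} The right side of \eqref{key} is meromorphic near the disc $|z|\leqslant1/\rho$, so it continues $\chi$ to $|z|\leqslant q/\rho$. On the first disc the factors $1-az$, $1-bz$ and $1-qx_jz$ do not vanish, because $a,|b|<\rho$ and $q<\rho^2$. In $q/\rho\leqslant|z|\leqslant\rho$, the only possible poles of $\chi$ are the simple poles of $g$ at $a$ and $b$. Thus, with
\[
D(z)=(z-a)(z-b)\prod_{j=1}^M(z-qx_j),
\]
the function $D(z)\chi(z)/z$ is holomorphic on $|z|\leqslant\rho$. By \eqref{Lambda}, $D(z)\psi(1/z)$ extends to an entire function. It is $O(z^{M+2})$ at infinity, which proves (a).

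For (b), put $x=1/(qz)$ with $z$ near $y$. Equation \eqref{Lambda} at $qz$, together with \eqref{key}, gives
\[
\psi(x)=\Lambda(qz)+\lambda q^n\,p(xy)\beta(x)\,\frac{(1-qz^2)(1-yz)}{(1-qyz)(1-az)(1-bz)}\,\Lambda(z).
\]
At $z=y$ only $p(xy)$ is singular, with a simple pole, and the fraction equals $\beta(y)$. Moreover $\chi(y)=0$ because $\Theta(y)=0$. Hence $\Lambda(y)=\psi(1/y)=f(n)$, since $S(y,z)S(1/y,z)=1$.
\end{proof}

\begin{remark}
In the language of integrable hierarchies, multiplying $\Theta$ by $S(x,\cdot)$ is a Miwa shift of a BKP tau function \cite{Miwa}, and \eqref{inteq} is the usual linear equation for the wave function. No result of that theory is needed.
\end{remark}

\subsection{The six-vertex average in terms of the series}

\begin{proposition}\label{prop:six}
For $f$ as in \eqref{tau}, all $N\geqslant0$, $n\in\Z$ and $|x_j|<1/\rho$,
\begin{equation}\label{identity}
F_n(x_1,\dots,x_N)=\tau\Big(z^n\prod_{j=1}^NS(x_j,z)\Big).
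\end{equation}
Moreover, for all $n\in\Z$,
\begin{equation}\label{rec}
f(n+2)-(1-\lambda)f(n+1)-\lambda f(n)=\lambda q^nf(n).
\end{equation}
\end{proposition}

\begin{proof}
The right side of \eqref{identity} is symmetric, and it has property (ii) by Lemma \ref{lem:rational}(a). It has property (iii) because $\tau(-\Theta)=\tau(\Theta)$ and
\[
S(\pm1,z)=\mp1,\qquad S(0,z)=z,\qquad S(y,z)S(1/y,z)=1.
\]
We argue by induction on $N$, for all $n$ at once. The case $N=0$ is the definition of $f$. Take $x_1,\dots,x_{N-1}$ distinct, different from $\pm1$, and in the annulus $\rho<|x|<1/\rho$. By (i), (iii) and the induction hypothesis, the two sides agree at the $N+2$ points
\[
x_N=0,\ 1,\ -1,\ 1/x_1,\ \dots,\ 1/x_{N-1}.
\]
By (ii) they agree for all $x_N$. Both sides are holomorphic in the polydisc $|x_j|<1/\rho$, so \eqref{identity} holds throughout it. Finally, \eqref{rec} follows by comparing the residues at $x=1/(qy)$ in Lemma \ref{lem:six}(iv) and Lemma \ref{lem:rational}(b).
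\end{proof}

\subsection{The observable}

At large $n$, the solutions of \eqref{rec} behave like $1$ or like $(-\lambda)^n$. The zero of \eqref{kappa} at $zw=ab$ was chosen to remove the second one.

\begin{lemma}\label{lem:f}
For $n\geqslant1$ we have $f(n)=\Phi(q^n)$, where
\begin{equation}
\Phi(X)=\sum_{\ell\geqslant0}\frac{(-X)^\ell}{\prod_{j=1}^\ell(1-q^j)(1+q^j/\lambda)},\qquad|X|<1.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are real analytic in $(a,b)\in(0,1)\times(-1,0)$. We may therefore assume that $\sqrt q<\rho'<a,|b|<\rho<q^{1/4}$ for some $\rho'$. Then $\rho^4<q<\lambda$.

As $n\to+\infty$, the terms $\ell\geqslant2$ of $\tau(z^n)$ sum to $O(\rho^{4n})$, by \eqref{Hadamard}. In the term $\ell=1$, shrink both circles to radius $\rho'$. Only the simple poles of $g$ at $a$ and $b$ are crossed. The four double residues vanish, since $\theta(z/w)\theta(\frac{ab}{zw})=0$ for $z,w\in\{a,b\}$. What remains is $O\big((\rho'\max(a,|b|))^n\big)$. Hence $f(n)=1+o(\lambda^n)$.

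Comparing coefficients shows that $\Phi(q^n)=1+O(q^n)$ also solves \eqref{rec}. So $d(n)=f(n)-\Phi(q^n)$ is a solution which is $o(\lambda^n)$. The vectors $v_n=(d(n),d(n+1))$ satisfy $v_n=(Q+O(q^n))v_{n+1}$, where the constant matrix $Q$ has eigenvalues $1$ and $-1/\lambda$. In a norm with $\|Q\|=1/\lambda$, this gives $\|v_n\|\leqslant\mathrm{const}\cdot\lambda^{n-n'}\|v_{n'}\|$ for all $n'\geqslant n$. Letting $n'\to\infty$ gives $v_n=0$.
\end{proof}

\subsection{Continuous time}

\begin{proposition}\label{prop:asep}
Let $q,a\in(0,1)$ and $b=-q$. For all $T>0$ and $n\in\Z$,
\begin{equation}\label{asep}
\E\left[f(\mathcal N_T-n)\right]=\tau(\Theta),\qquad\Theta(z)=z^{-n}\exp\Big(-\frac{(1-q)T}2\,\frac{1-z}{1+z}\Big).
\end{equation}
\end{proposition}

\begin{proof}
In \eqref{identity}, replace $n$ by $-n$, take all $x_j$ equal to $x=-1+\frac{(1-q)T}{2N}$, and let $N\to\infty$. Then $z^{-n}S(x,z)^N\to\Theta(z)$ uniformly on the circle, so the right side converges to $\tau(\Theta)$.

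On the left side, $p(x^2)=\frac TN+O(N^{-2})$ and $\beta(x)=\frac T{(1+a)N}+O(N^{-2})$, so all factors are stochastic matrices for large $N$. The sites $j,j+1,\dots$ are empty before $W_j$ acts. We may thus replace every $W_j$ by the same Markov kernel $\cdots R_2(x^2)R_1(x^2)B(x)$. Each row of this kernel equals the corresponding row of $1+\frac TN\mathcal L$, up to $O(N^{-2})$ in total variation, where
\[
\mathcal L=\frac{L_0}{1+a}+\sum_{i\geqslant1}L_i
\]
is the generator of ASEP. So the successive jumps and rescaled holding times converge in law to those of ASEP. That process does not explode, since particles enter at a bounded rate. Hence $|\eta|$ converges in law to $\mathcal N_T$. As $f$ is bounded on $\{-n,-n+1,\dots\}$, the averages converge.
\end{proof}

\section{Weakly asymmetric limit and the generating function of the KPZ height}\label{sec:limit}

We now prove Theorem \ref{th:main}. Fix $A>-\frac12$, $t>0$, $\varsigma>0$ and $0<c<\min(\frac12,A+\frac12)$.

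\subsection{The Fredholm Pfaffian as a series of the same form}\label{sec:rewrite}

This step reverses a computation of \cite{KLD}, which is based on \cite{deBruijn}. Give $C$ the measure $\frac{\rmd\zeta}{2i\pi}$, and let $S_0(\zeta,\omega)=\frac{\zeta-\omega}{\zeta+\omega}$. Expanding the Pfaffians over pairings, we get
\[
\Pf[K(r_i,r_j)]_{i,j=1}^\ell=\int_{C^{2\ell}}\Pf[S_0(\zeta_i,\zeta_j)]\prod_{j=1}^\ell\phi_1(\zeta_{2j-1})\phi_2(\zeta_{2j})\,e^{-r_j(\zeta_{2j-1}+\zeta_{2j})}.
\]
We integrate over each $r_j$ using
\[
\int_\R\frac{\varsigma\,e^{-ru}}{\varsigma+e^{-r}}\,\rmd r=\frac{\pi\varsigma^u}{\sin\pi u},\qquad0<\operatorname{Re}u<1.
\]
Since $|S_0(\zeta,\omega)|\leqslant|\zeta||\omega|/c^2$ on $C^2$, the bound \eqref{Hadamard} shows that all integrals and the sum over $\ell$ converge absolutely. Next we antisymmetrize in each pair $(\zeta_{2j-1},\zeta_{2j})$. This replaces $-\cos\pi\zeta\,\sin\pi\omega$ by $\frac12\sin\pi(\zeta-\omega)$. The right side of \eqref{main} is therefore
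\begin{equation}\label{k0}
\mathcal P[S_0,k_0],\qquad k_0(\zeta,\omega)=\varsigma^{\zeta+\omega}\,\phi(\zeta)\phi(\omega)\,\frac{\sin\pi(\zeta-\omega)}{\sin\pi(\zeta+\omega)}.
\end{equation}

\subsection{Limit of the observable}

We use \eqref{asep} with the parameters \eqref{scaling} and with
\[
\bar n=\tfrac14(1-q)T,\qquad n=\lfloor\bar n+\delta^{-1}\log(4\varsigma)\rfloor.
\]
Taylor expansion as $\delta\to0$ gives
\begin{equation}\label{taylor}
a=q^{A+\frac12+o(1)},\qquad\bar n\delta^3\to4t,\qquad\bar n\delta-(1-\sqrt q)^2T\to\frac t{12},\qquad q^{\bar n-n}\to4\varsigma.
\end{equation}
In particular $a<1$ for small $\delta$, and $\lambda=qa=1-O(\delta)$. By Theorem \ref{th:Parekh},
\begin{equation}\label{Y}
\frac{q^{\mathcal N_T-n}}{2\delta}\longrightarrow\varsigma e^{H(t)}\quad\text{in law.}
\end{equation}

The Taylor coefficients of $Y\mapsto\Phi(2\delta Y)$ converge to those of $e^{-Y}$. Euler's identity gives $|\Phi(2\delta Y)|\leqslant1/(2\delta|Y|)_\infty$, which stays bounded for bounded complex $Y$. Hence $\Phi(2\delta Y)\to e^{-Y}$ locally uniformly. By Lemma \ref{lem:f}, for every fixed $Y_0$,
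\begin{equation}\label{floc}
\sup_{j:\ q^j\leqslant2\delta Y_0}\big|f(j)-e^{-q^j/(2\delta)}\big|\longrightarrow0.
\end{equation}
For the other values of $j$ we use \eqref{rec} backwards:
\[
|f(j)|\leqslant\frac{2-\lambda}{\lambda(1+q^j)}\,\max\big(|f(j+1)|,|f(j+2)|\big).
\]
The prefactor is at most $1$ when $q^j\geqslant2(1-\lambda)/\lambda$, and this threshold is $O(\delta)$. Together with \eqref{floc}, this shows that $\sup_{j\in\Z}|f(j)|$ stays bounded. From \eqref{Y} and \eqref{floc} we conclude that
\begin{equation}\label{left}
\E\left[f(\mathcal N_T-n)\right]\longrightarrow\E\left[\exp(-\varsigma e^{H(t)})\right].
\end{equation}

\subsection{Limit of the series}

For small $\delta$ we may take $\rho=q^c$. Put $z=q^\zeta$ and $w=q^\omega$, where $\zeta=c+iy$, $\omega=c+iy'$ and $|y|,|y'|\leqslant\pi/\delta$. The measure on the circle becomes $\delta\frac{\rmd\zeta}{2i\pi}$. So $\tau(\Theta)=\mathcal P[S_\delta,k_\delta]$ on $C$, where
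\[
S_\delta(\zeta,\omega)=S(z,w),\qquad k_\delta(\zeta,\omega)=\delta^2\,\Theta(z)\Theta(w)\kappa(z,w),
\]
both extended by zero outside this range of $y,y'$.

\medskip
\emph{Pointwise limit.} Clearly $S_\delta\to S_0$. By \eqref{taylor},
\[
\Theta(q^\zeta)=\exp\big(n\delta\zeta-2\bar n\tanh(\delta\zeta/2)\big)\longrightarrow(4\varsigma)^\zeta e^{t\zeta^3/3}.
\]
We use the classical limits, locally uniform in $u\in\mathbb C$,
\[
\frac{(q^u)_\infty}{(q)_\infty(1-q)^{1-u}}\longrightarrow\frac1{\Gamma(u)},\qquad\frac{(-q^u)_\infty}{(-q)_\infty}\longrightarrow2^{1-u}.
\]
The first is the limit of the $q$-Gamma function \cite[Section 1.10]{GR}. The second follows from the first in the bases $q$ and $q^2$. They give
\[
\delta\,(q)_\infty\,g(q^\zeta)\longrightarrow4^{-\zeta}\,\Gamma(2\zeta)\frac{\Gamma(A+\frac12-\zeta)}{\Gamma(A+\frac12+\zeta)},\qquad
\frac{\theta(q^u)}{\delta\,(q)_\infty^2}\longrightarrow\frac{\sin\pi u}\pi,\qquad
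\frac{\theta(-q^u)}{\theta(-1)}\longrightarrow1.
\]
Inserting these in \eqref{kappa}, we find $k_\delta\to k_0$.

\medskip
\emph{Domination.} Below, $c_1,c_2,\dots$ are positive constants independent of $\delta,y,y'$. First, $|w-z|\leqslant\delta|y-y'|$ and $|1-zw|\geqslant1-q^{2c}$. Hence $|S_\delta|\leqslant c_1(1+|y|)(1+|y'|)$.

Second, $\operatorname{Re}\tanh\frac{\delta\zeta}2=\frac{\sinh\delta c}{\cosh\delta c+\cos\delta y}$ and $1-\cos\delta y\geqslant2\delta^2y^2/\pi^2$. Hence
\begin{equation}\label{gauss}
|\Theta(q^\zeta)|\leqslant\Theta(q^c)\exp\Big(-2\bar n\,\frac{\sinh(\delta c)\,(1-\cos\delta y)}{(1+\cosh\delta c)^2}\Big)\leqslant c_2e^{-c_3y^2}.
\end{equation}

Thanks to this Gaussian factor, a crude bound on $\kappa$ is enough. Fix $u>0$. For real $X$ with $|X|\leqslant q^u$ and real $v$,
\begin{equation}\label{crude}
\left|\log\frac{|(Xq^{iv})_\infty|}{(X)_\infty}\right|=\Big|\sum_{j\geqslant1}\frac{X^j(1-\cos j\delta v)}{j(1-q^j)}\Big|\leqslant\frac{c_4}\delta\sum_{j\geqslant1}\frac{1-\cos j\delta v}{j^2}\leqslant\frac\pi2c_4|v|,
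\end{equation}
where $c_4=\sup_{s>0}se^{-us}/(1-e^{-s})$. Write $\kappa=(w-z)\tilde\kappa$, using $w\theta(z/w)=(w-z)(qz/w)_\infty(qw/z)_\infty$. The factors $\theta(-\frac1{zw})$ and $\theta(\frac{ab}{zw})$ have their largest modulus at $y=y'=0$, by the triangle inequality. Every other nonconstant product in $\tilde\kappa$ is covered by \eqref{crude}, because $0<c<\min(\frac12,A+\frac12)$. The limits above also give $\tilde\kappa(q^c,q^c)=O(\delta^{-3})$. Therefore
\[
\delta^2|\kappa(z,w)|\leqslant c_5\,|y-y'|\,e^{c_6(|y|+|y'|)}.
\]

By \eqref{gauss}, \eqref{Hadamard} and dominated convergence, $\tau(\Theta)\to\mathcal P[S_0,k_0]$. With \eqref{asep}, \eqref{left} and \eqref{k0}, this proves Theorem \ref{th:main}.\qed

\section{Large time limit of the Fredm Pfaffian}

We prove Corollary \ref{cor:large}. In \eqref{k0}, take $\varsigma=e^{-st^{1/3}}$ and the contour $t^{-1/3}(c+i\R)$ with $0<c<\epsilon$. This contour is allowed for large $t$. Rescale all variables by $t^{-1/3}$. The function $S_0$ is unchanged, and
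\[
t^{-2/3}k_0(t^{-1/3}\zeta,t^{-1/3}\omega)\longrightarrow k^\epsilon(\zeta,\omega)=e^{-s(\zeta+\omega)}\,\phi_1^\epsilon(\zeta)\phi_1^\epsilon(\omega)\,\frac{\zeta-\omega}{\zeta+\omega}.
\]
For $u>0$ and real $v$ one has
\[
1\leqslant\frac{\Gamma(u)}{|\Gamma(u+iv)|}\leqslant\Big(1+\frac{|v|}u\Big)e^{\pi|v|/2},\qquad|\sin\pi(u+iv)|\geqslant|\sin\pi u|.
\]
So the Gamma and sine factors, including the prefactor $t^{-2/3}$, grow at most exponentially along the contour, uniformly in large $t$. The factors $e^{\zeta^3/3}$ have Gaussian decay. Hence the series converges to $\mathcal P[S_0,k^\epsilon]$. This equals $\Pf(J-K^\epsilon)_{\mathbb L^2(s,\infty)}$, by the computation of Section \ref{sec:rewrite} with $\int_s^\infty e^{-ru}\rmd r=e^{-su}/u$.

The left side of \eqref{main} is $\mathbb P(H(t)+G\leqslant st^{1/3})$, where $G$ is an independent standard Gumbel variable. Since $t^{-1/3}G\to0$ and the limit is continuous in $s$, the variable $G$ may be dropped.\qed

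\section{Conclusion}

We have proved the finite time formula of \cite{KLD} in its whole range $A>-1/2$. All the exact solvability that we used is in the Yang-Baxter and reflection equations and in the two properties \eqref{res} and \eqref{shift} of the kernel. The condition $A>-1/2$ enters in one place: it allows a circle of radius $\rho<1$ to enclose the pole at $a$. We have not treated $A\leqslant-1/2$. For the GOE limit at $A=-1/2$ we refer to \cite{BBCW,Parekh}, and for the bound phase to \cite{IMS22}.

\appendix

\section{Symmetry of the six-vertex average}\label{app}

We recall the proof of Lemma \ref{lem:six}(i); see \cite{Sklyanin,Kuperberg,GGMW}. The Yang-Baxter and reflection equations are
\begin{align}
R_i(u)R_{i+1}(uv)R_i(v)&=R_{i+1}(v)R_i(uv)R_{i+1}(u),\label{YB}\\
R_1(x/y)B(x)R_1(xy)B(y)&=B(y)R_1(xy)B(x)R_1(x/y).\label{RE}
\end{align}
To check them, note that $L_i$ and $L_j$ commute when $|i-j|\geqslant2$. For $i,j\geqslant1$ with $|i-j|=1$, the definitions give
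\[
L_i^2=-(1+q)L_i,\qquad L_iL_jL_i=qL_i,\qquad L_0^2=-(1+\lambda)L_0,\qquad L_1L_0L_1=(q+\lambda)L_1.
\]
Put $P=1/p$, $X=1/\beta(x)$ and $Y=1/\beta(y)$. After expansion, \eqref{YB} and \eqref{RE} reduce respectively to the rational identities
\begin{gather*}
P(uv)\big(P(u)+P(v)-1-q\big)+q=P(u)P(v),\\
P(xy)(X+Y-1-\lambda)+P(x/y)(X-Y)=(1+q)X-q-\lambda,
\end{gather*}
which hold by substitution.

Now fix $1\leqslant i<N$ and let $u=x_i/x_{i+1}$. We move $R_i(u)$ from the left of $W_1\cdots W_N$ to the right. It commutes with $W_1,\dots,W_{i-1}$. Reordering commuting factors, we have
\[
W_iW_{i+1}=\prod_{k=1}^{i-1}\big[R_{i-k}(x_kx_i)R_{i-k+1}(x_kx_{i+1})\big]\cdot B(x_i)R_1(x_ix_{i+1})B(x_{i+1}),
\]
with $k$ increasing from left to right. By \eqref{YB}, the moving factor passes each bracket and its index drops by one. By \eqref{RE}, it passes the last three factors as $R_1(u)$. By \eqref{YB} again, it passes each of $W_{i+2},\dots,W_N$ and its index rises by one. Each passage exchanges $x_i$ and $x_{i+1}$. Thus
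\[
R_i(u)\,W_1\cdots W_N=\big(W_1\cdots W_N\big)\big|_{x_i\leftrightarrow x_{i+1}}\,R_{N-i}(u).
\]
The matrix $R_i(u)$ fixes $\langle\emptyset|$, and $R_{N-i}(u)$ fixes every function of $|\eta|$. Hence \eqref{F} is invariant under $x_i\leftrightarrow x_{i+1}$.

\end{document}
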